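# Sharp bounds for fixed classes of eigenvector orderings in generalized mean square error optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the trace of a generalized mean square error matrix under a power constraint requires a permutation that pairs two lists of $K$ eigenvalues. Hager, Liu and Wong proposed, on numerical evidence, to examine only the $K$ permutations that reverse an initial segment. We prove that for every $K\ge3$ the worst-case relative error of this class is exactly

$$\varepsilon_*=\frac{2\sqrt3-3}{9}=0.05156\ldots,$$

and that no class of at most $K$ permutations, fixed independently of the eigenvalues and the power, does better.

We also determine how large such a fixed class must be to guarantee relative error $\varepsilon$. As $K$ grows, the least size has order $\log K$ for fixed $\varepsilon\ge\varepsilon_*$ and order $K$ for fixed $0<\varepsilon<\varepsilon_*$. Uniformly for $0\le\varepsilon<\varepsilon_*$, it is $K\exp(\Theta(\min\{K,\varepsilon^{-1/2}\}))$, up to a constant factor.

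*AMS classification:* 90C27; 90C59; 93E10

*Keywords:* Trace; Mean square error; Water filling; Permutation; Worst-case ratio; Lower bound

## 1. Introduction

We consider the problem

$$\min_{\mathbf S}\ \operatorname{tr}(\mathbf{DS}^*\mathbf{QSD}+\mathbf I)^{-1}\quad\text{subject to}\quad\operatorname{tr}(\mathbf S^*\mathbf S)\le P,\tag{1.1}$$

with nonzero positive semidefinite matrices $\mathbf Q,\mathbf D$ and power $P>0$. Let $K$ be the smaller of the two ranks. Write $\lambda_1\ge\dots\ge\lambda_K>0$ and $\delta_1\ge\dots\ge\delta_K>0$ for the leading eigenvalues of $\mathbf Q$ and $\mathbf D$. Hager, Liu and Wong [5] reduced (1.1) to the computation of $F_*=\min_\pi F(\pi)$, where $\pi$ permutes $\{1,\dots,K\}$ and

$$F(\pi)=\min\Big\{\sum_{i=1}^K\frac1{1+\delta_i^2\lambda_{\pi(i)}s_i}:\ s_i\ge0,\ \sum_{i=1}^Ks_i\le P\Big\}.\tag{1.2}$$

The value of (1.1) is $F_*$ plus a nonnegative integer, which vanishes when both matrices are positive definite of order $K$.

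An optimal permutation is found in [5] for very small and very large $P$. For other powers, that paper proposes the class $\bar{\mathscr P}=\{\pi_1,\dots,\pi_K\}$, where $\pi_k$ reverses $1,\dots,k$ and fixes the other indices. In its random tests with $K=5$ and $K=10$, the class usually contained the optimum, and the average relative error was below $10^{-3}$. No error bound was proved.

We determine the exact guarantee of this class and how far other classes can improve on it. For a set $\mathscr C$ of permutations, define

$$\rho(\mathscr C)=\sup_{\boldsymbol\lambda,\boldsymbol\delta,P}\ \min_{\pi\in\mathscr C}\frac{F(\pi)}{F_*},\qquad N(K,\varepsilon)=\min\{|\mathscr C|:\rho(\mathscr C)\le1+\varepsilon\}.$$

Thus the class is fixed before the data are seen, while its best member and the powers are chosen afterwards. We show that for every $K\ge3$,

$$\rho(\bar{\mathscr P})=\min_{|\mathscr C|\le K}\rho(\mathscr C)=1+\varepsilon_*=\frac{6+2\sqrt3}{9}.$$

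The same constant is a threshold. For fixed $\varepsilon\ge\varepsilon_*$ we have $N(K,\varepsilon)=\Theta(\log K)$, and for fixed $0<\varepsilon<\varepsilon_*$ we have $N(K,\varepsilon)=\Theta(K)$. Below the threshold, we also obtain upper and lower bounds that are exponential in $\min\{K,\varepsilon^{-1/2}\}$. The lower bounds concern fixed classes, and do not apply to algorithms that build permutations from the data.

The pairing problem reappears in the training design of Katselis et al. [6, Theorem 5], where the ordering is computed from the eigenvalues. In the variant studied in [8], one ordering is optimal at every power. Solutions that depend only on the order of the data are called ordinal in scheduling [7], and Epstein [3] obtains tight ratios there for short lists of such solutions. Gupta, Moondra and Singh [4] study the trade-off between list size and accuracy when a list must serve many objectives. These works concern other cost functions or other questions. We know of no earlier worst-case bound for $\bar{\mathscr P}$ and no earlier estimate of $N(K,\varepsilon)$.

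Section 2 interprets $N(K,\varepsilon)$ in channel estimation, and Section 3 collects properties of optimal solutions. Section 4 bounds the error of $\bar{\mathscr P}$, and Section 5 gives the matching examples. Section 6 treats errors below $\varepsilon_*$.

## 2. Application

In the channel estimation model of [5], $\mathbf S$ is the training matrix, $\mathbf D^2$ is the transmit correlation, and $\mathbf Q^{-1}$ is the covariance of the interference. The permutation assigns an interference eigenvector to each transmit eigenvector.

Testing one assignment takes one water-filling computation. Hence $N(K,\varepsilon)$ is the number of such computations needed by the best fixed list of candidates. If the receiver selects the assignment and reports it with a fixed-length code, then $\lceil\log_2N(K,\varepsilon)\rceil$ bits are necessary and sufficient for relative error $\varepsilon$. This count excludes the description of the eigenvectors and the powers.

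## 3. Structure of optimal pairings

Put $a_j=\lambda_j^{-1/2}$ and $b_i=\delta_i^{-1}$. Both sequences are nondecreasing. A permutation forms the *pairs* $(a_{\pi(i)},b_i)$, with products $r_i=a_{\pi(i)}b_i$. A pair with power $s_i$ has *error* $e_i=r_i^2/(r_i^2+s_i)$, and it is *active* if $s_i>0$.

Let $x_+=\max\{x,0\}$ and $h(r)=1-(1-r)_+^2$. For $t>0$,

$$\min_{s\ge0}\Big(\frac{r^2}{r^2+s}+t^2s\Big)=h(tr),\tag{3.1}$$

with minimizer $s=(r/t-r^2)_+$. Choose $t$ so that these minimizers sum to $P$. This is the water-filling solution [5, Theorem 4.1], and it shows that the least total error of any nonempty collection of pairs is

$$\max_{t>0}\Big\{\sum_ih(tr_i)-t^2P\Big\}.\tag{3.2}$$

With $X=\sum r_i$ and $Y=\sum r_i^2$, this value equals

$$\frac{X^2}{P+Y},\qquad\text{provided that } Xr_i\le P+Y\text{ for all }i.\tag{3.3}$$

We use three conventions.

*Distinct data.* In proving upper bounds, we assume that the $a_j$ are distinct and the $b_i$ are distinct. The general case follows by continuity, since there are finitely many permutations.

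*Normalization.* Replacing $(a,P)$ by $(ta,t^2P)$ does not change $F$. Given an optimal solution, we can therefore assume that its water-filling parameter is $t=1$. Then

$$e_i=\min\{r_i,1\},\qquad s_i=e_i(1-e_i),\qquad P=\sum_ie_i(1-e_i).\tag{3.4}$$

*Compression.* Any $k$ of the pairs can be replaced by pairs formed from $a_1,\dots,a_k$ and $b_1,\dots,b_k$ in the same relative order. No product increases.

Two pairs are *concordant* if one is larger than the other in both coordinates, and *discordant* otherwise. Part (a) of the next lemma is the exchange criterion (5.7) of [5], written in terms of errors and extended to exchanges that switch a pair off.

**Lemma 3.1.** *Let $i\ne j$ be active pairs in a normalized optimal solution with distinct data.*

(a) *If they are concordant, then $e_i+e_j\ge1$. If they are discordant, then $e_i+e_j\le1$.*

(b) *If $a_{\pi(i)}<a_{\pi(j)}$, then $s_i/a_{\pi(i)}^2\ge s_j/a_{\pi(j)}^2$. The same holds for the second coordinate.*

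**Proof.** Extra power strictly lowers the cost. Hence no change can save power while preserving the total error.

(a) Put $c=e_i+e_j$. Consider products $r\le r'$ with $rr'=e_ie_j$ and sum $X$. If $cr'\le X$, then the errors $cr/X$ and $cr'/X$ are attained with total power

$$(1/c-1)X^2+2e_ie_j.\tag{3.5}$$

The current solution has $X=c$. Exchanging the first coordinates of the two pairs preserves $rr'$. It lowers $X$ if the pairs are concordant and raises $X$ if they are discordant.

If $c<1$, then (3.5) always applies and is strictly increasing in $X$. So the pairs cannot be concordant.

If $c>1$, then (3.5) strictly decreases with $X$ until $cr'=X$. Beyond that point, use the errors $c-1$ and $1$. The required power $r^2(1/(c-1)-1)$ agrees with (3.5) at the transition and continues to decrease. So the pairs cannot be discordant.

(b) Exchange the first coordinates and keep both errors fixed. The power changes by

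$$\big(a_{\pi(j)}^2-a_{\pi(i)}^2\big)\big(s_i/a_{\pi(i)}^2-s_j/a_{\pi(j)}^2\big),$$

which must be nonnegative. The second coordinate is treated in the same way. $\square$

Call an active pair *low* if $e_i\le1/2$ and *high* otherwise. Concordant pairs have different products. Hence Lemma 3.1 shows that low pairs are mutually discordant and high pairs are mutually concordant.

For subsets $A,B\subset\{1,\dots,k\}$ of equal size, let $\pi[k,A,B]$ map $B$ increasingly onto $A$, map the rest of $\{1,\dots,k\}$ decreasingly onto the remaining values, and fix all $i>k$. Compressing the active pairs gives an optimal permutation of this form. Therefore

$$N(K,0)\le K4^K.\tag{3.6}$$

## 4. The error of the reversal class

Let $G_k$ be the least cost of $\pi_k$ when only its first $k$ pairs may receive power. Then

$$F(\pi_k)\le G_k,\qquad G_{k-1}\le G_k+1.\tag{4.1}$$

The second inequality follows by discarding one pair and compressing.

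We first bound the cost of the full reversal. Set $\theta=0.645$, $\gamma=\theta(1-\theta)$, and

$$T(e)=\theta+\gamma\log\frac{(1-\theta)e}{\theta(1-e)},\qquad0<e<1.$$

The proof replaces an S-shaped function by a convex majorant built from a tangent line. This device is familiar in optimization under the convex order; see, for example, [2].

**Lemma 4.1.** *If all pairs of a normalized solution are active, then*

$$G_K\le\sum_i\max\{e_i,T(e_i)\}.\tag{4.2}$$

*If also $e_i\le0.83$ for all $i$, then $G_K\le1.0515\sum_ie_i$.*

**Proof.** The function $g(u)=h(\exp u)$ is convex for $u\le-\log2$ and concave for $u\ge-\log2$. Its tangent at $\log\theta$ is

$$\ell(u)=h(\theta)+2\gamma(u-\log\theta).$$

We have $\ell\ge g$ on $[-\log2,\infty)$, strictly at the left endpoint. Thus $\varphi=\max\{g,\ell\}$ is convex on $(-\infty,-\log2]$ and affine on a neighborhood of $[-\log2,\infty)$. It is therefore convex.

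By convexity, making two concordant pairs discordant cannot increase $\sum_i\varphi(\log t+\log a_{\pi(i)}+\log b_i)$. The full reversal minimizes this sum. Hence (3.2) and (3.4) give

$$G_K\le\sum_i\ \sup_{t>0}\big\{\varphi(\log(te_i))-t^2e_i(1-e_i)\big\}.$$

With $g$ in place of $\varphi$, the $i$th supremum is at most $e_i$, by (3.1). With $\ell$ in place of $\varphi$, it is attained at $t^2=\gamma/(e_i(1-e_i))$ and equals $T(e_i)$. This proves (4.2).

Direct evaluation gives the following strict upper bounds.

| $e$ | 0.21 | 0.25 | 0.3205 | 0.83 | 0.84 | 0.853 |
|---|---|---|---|---|---|---|
| bound on $T(e)$ | 0.205 | 0.257 | 0.3363 | 0.872 | 0.888 | 0.911 |

Since $T'(e)=\gamma/(e(1-e))$, the function $T(e)-1.0515e$ has exactly one local maximum in $(0,1)$, and it lies in $(0.32,0.3205)$. The function is negative there because $0.3363<1.0515\cdot0.32$. It is also negative at $0.83$, and hence throughout $(0,0.83]$. $\square$

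The constant $\varepsilon_*$ comes from an inequality in two variables. Put

$$\kappa=1+1/\varepsilon_*=10+6\sqrt3=(1+\sqrt3)^3,$$

and note that $\kappa+2=3\kappa^{2/3}$.

**Lemma 4.2.** *Let $0<x<y<1$, $c=x+y\ge1$ and $w=y-x$. At least one of the numbers*

$$\Phi=\frac{(1-y)^2}{c-y^2},\qquad\Psi=\frac{(c-1)w^2}{c(c-w^2)}$$

*is at most $\varepsilon_*$.*

**Proof.** Suppose that both exceed $\varepsilon_*$. Then $c>1$. Keep $c$ fixed and increase $y$ towards $1$. The number $\Psi$ increases and $\Phi$ tends to zero. We can therefore assume that $\Phi=\varepsilon_*<\Psi$.

With $z=1-y$, the equation $\Phi=\varepsilon_*$ gives

$$c=1-2z+\kappa z^2,\qquad w=1-\kappa z^2,\qquad(1+\varepsilon_*)c-1=\varepsilon_*(\kappa z-1)^2.$$

Also $\kappa z>2$, since $c>1$. The inequality $\Psi>\varepsilon_*$ reads $w^2((1+\varepsilon_*)c-1)>\varepsilon_*c^2$, so $w(\kappa z-1)>c$. However, the arithmetic–geometric mean inequality gives

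$$c-w(\kappa z-1)=\kappa^2z^3+1+1-3\kappa^{2/3}z\ge0.$$

This is a contradiction. $\square$

**Theorem 4.3.** *For every instance of* (1.2), *there is $k\in\{1,\dots,K\}$ such that*

$$G_k+0.002\,(K-k-1)_+\le(1+\varepsilon_*)F_*.\tag{4.3}$$

**Proof.** We use induction on $K$. For $K=1$ we have $G_1=F_*$.

Let $K\ge2$, and take a normalized optimal solution with cost $C=F_*$. Let $F'$ be the optimal value after deleting $a_K$ and $b_K$, with the same power. Suppose that

$$1+F'\le C+0.047.\tag{4.4}$$

By induction, there is then $k<K$ for which the left side of (4.3) is at most

$$1.002+(1+\varepsilon_*)F'\le(1+\varepsilon_*)C+0.049-0.953\,\varepsilon_*<(1+\varepsilon_*)C.$$

So (4.4) suffices. It holds if some pair is inactive, since we can delete that pair and compress.

Assume now that all pairs are active. Choose a pair with the largest error $y$, call it the *top* pair, and put $z=1-y$. Discard it and distribute all the power among the other pairs. Formula (3.3) applies with $X=C-y$ and $P+Y=C-y^2$. The resulting cost is

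$$1+\frac{(C-y)^2}{C-y^2}=C+\frac{Cz^2}{C-y^2}.\tag{4.5}$$

By compression, this is an upper bound for $1+F'$.

*Case 1: $y\le0.83$.* Lemma 4.1 gives (4.3) with $k=K$.

*Case 2: $y>0.83$ and $C\ge1+y$.* Here

$$\frac{Cz^2}{C-y^2}\le\frac{(1+y)(1-y)^2}{1+y-y^2}<0.047,$$

because the middle expression decreases on $[0.83,1]$ and is below $0.0464$ at $0.83$. Thus (4.4) holds.

*Case 3: $y>0.83$ and $C<1+y$.* The errors of the other pairs sum to less than $1$. By Lemma 3.1, those pairs are mutually discordant. Hence (4.5) is also an upper bound for $G_{K-1}$. We can take $k=K-1$ unless

$$\frac{z^2}{C-y^2}>\varepsilon_*,\qquad\text{that is,}\qquad C<1-2z+\kappa z^2.\tag{4.6}$$

Assume (4.6). We show that $k=K$ works, according to the number of pairs concordant with the top pair.

(i) *There are none.* Then the optimal permutation is $\pi_K$.

(ii) *There is exactly one.* Let $x<y$ be its error, and put $c=x+y\ge1$ and $w=y-x$. Every remaining pair is discordant with both of these pairs. So it is larger than both in one coordinate and smaller than both in the other. Exchanging the first coordinates of the two concordant pairs therefore produces $\pi_K$.

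The new products $r\le r'$ satisfy $rr'=xy$ and $r\ge x$. Give them the old joint power $p=c-x^2-y^2$, and leave all other powers unchanged. With $X=r+r'$, we have

$$p+r^2+r'^2=X^2-c(c-1),\qquad Xr=r^2+xy\ge xc\ge c(c-1).$$

These relations verify the condition in (3.3). Since $X^2\ge4xy=c^2-w^2$, the two pairs have total error

$$\frac{X^2}{X^2-c(c-1)}\le\frac{c^2-w^2}{c-w^2}=c(1+\Psi).$$

Because $c\le C$, (4.6) gives $\Phi>\varepsilon_*$. Lemma 4.2 then gives $\Psi\le\varepsilon_*$. Hence $G_K\le C+\varepsilon_*c\le(1+\varepsilon_*)C$.

(iii) *There are at least two.* Each has error at least $z$, so $C\ge1+z$. By (4.6), $z>3/\kappa>0.147$. The errors other than $y$ have sum $C-y<\kappa z^2-z$. Each of them is less than $\kappa z^2-2z$, because another one is at least $z$.

Put $E(e)=T(e)-e$. This function increases on $(0,0.355]$ and on $[0.645,1)$. We use the table in Lemma 4.1, which shows in particular that $E<0$ on $(0,0.21]$.

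If $z\le0.16$, then every error other than $y$ is below $0.21$, while $E(y)<E(0.853)<0.058$.

If $0.16<z<0.17$, then $E(y)<E(0.84)<0.048$. The other errors are below $0.25$ and have sum below $0.42$. At most one of them exceeds $0.21$, and for that one $E<0.007$.

In both situations, (4.2) gives

$$G_K-C<0.058<1.147\,\varepsilon_*<\varepsilon_*C.\qquad\square$$

**Corollary 4.4.** *We have $\rho(\bar{\mathscr P})\le1+\varepsilon_*$. For $K\ge2$, a subclass of $\bar{\mathscr P}$ with $O(\log K)$ members satisfies the same bound.*

**Proof.** The first statement follows from (4.1) and (4.3). For the second, keep the permutations $\pi_{K-d'}$ for which $d'\le K-1$ is one of

$$0,\quad1,\quad K-1,\quad1+\lfloor1.002^j\rfloor\quad(j=0,1,\dots).$$

For each $0\le d\le K-1$, one of these values satisfies $d\le d'\le d+0.002(d-1)_+$. Take $d=K-k$, with $k$ from Theorem 4.3. Then (4.1) gives $G_{K-d'}\le G_k+d'-d\le(1+\varepsilon_*)F_*$. $\square$

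## 5. Optimality of the reversal class

The lower bounds hide a small instance at an arbitrary position inside a larger one. Let the *core* consist of positive increasing lists $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$, together with a power $P$. For integers $p,p'\ge0$ with $p+p'+n=K$, and for large $\omega$, define

$$\begin{aligned}a&=(\omega^{-2p},\dots,\omega^{-4},\omega^{-2},\ \alpha_1,\dots,\alpha_n,\ \omega,\omega^3,\dots,\omega^{2p'-1}),\\ b&=(\omega^{-2p'},\dots,\omega^{-4},\omega^{-2},\ \beta_1,\dots,\beta_n,\ \omega,\omega^3,\dots,\omega^{2p-1}).\end{aligned}\tag{5.1}$$

A *core pair* has both coordinates in the core. For any other pair $(a_j,b_i)$, the product tends to $0$ as $\omega\to\infty$ if $i+j\le K+1$. Otherwise it tends to infinity, and we call the pair *lost*.

**Lemma 5.1.** *For the data* (5.1) *and any permutation $\pi$, the following hold.*

(a) *The limit $F_\infty(\pi)=\lim_{\omega\to\infty}F(\pi)$ is the number of lost pairs plus the least error of the core pairs with power $P$.*

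(b) *The numbers of lost pairs and core pairs sum to at least $n$.*

(c) *If no pair is lost, then $\pi(i)=K+1-i$ outside the window $p'<i\le p'+n$.*

**Proof.** A pair whose product tends to zero can be given vanishing error with vanishing power. The error of a lost pair tends to $1$ uniformly over feasible powers. This proves (a).

There are $n+p'$ entries of $a$ with a nonnegative exponent of $\omega$, and only $p'$ entries of $b$ with a negative exponent. So at least $n$ pairs have two nonnegative exponents. Each of them is a core pair or is lost, which proves (b).

Suppose that no pair is lost. The $p'$ largest entries of $a$, taken in decreasing order, must be paired successively with $b_1,\dots,b_{p'}$. The $p$ largest entries of $b$ must likewise be paired with $a_1,\dots,a_p$. This proves (c). $\square$

We need one more family. For $0\le d<K$, take

$$a_j=\omega^{2j},\qquad b_i=\omega^{2i-2(K-d)-3},\qquad P=1.\tag{5.2}$$

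As in Lemma 5.1(a), $F(\pi)$ tends to

$$Z_d(\pi)=|\{i:i+\pi(i)>K+1-d\}|.$$

Note that $Z_d(\pi_{K-d})=d$.

**Theorem 5.2.** *Let $K\ge3$. Every class with $\rho(\mathscr C)<1+\varepsilon_*$ has at least $K+1$ members. Consequently,*

$$\rho(\bar{\mathscr P})=\min_{|\mathscr C|\le K}\rho(\mathscr C)=\frac{6+2\sqrt3}9.$$

**Proof.** Use the core $\alpha=\beta=(\sqrt x,\sqrt y)$, where

$$x=\sqrt3-\frac32,\qquad y=\frac{\sqrt3}2,\qquad P=x(1-x)+y(1-y)=\frac{9\sqrt3-15}2.\tag{5.3}$$

Let $\tau_p$ agree with $\pi_K$ outside the window and pair the core concordantly. Then $F_\infty(\tau_p)=x+y=3(\sqrt3-1)/2$.

By Lemma 5.1, the only other permutation without a lost pair is $\pi_K$, and

$$F_\infty(\pi_K)=\frac{4xy}{P+2xy}=\frac2{\sqrt3}.$$

A permutation with exactly one lost pair has a core pair, whose product is at least $x$. Its limiting cost is therefore at least

$$1+\frac{x^2}{P+x^2}=\frac2{\sqrt3}.$$

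Two or more lost pairs cost at least $2$. Since $2/\sqrt3=(1+\varepsilon_*)(x+y)$, the class $\mathscr C$ must contain $\tau_p$. This holds for each $p=0,\dots,K-2$, which gives $K-1$ distinct members.

Next use (5.2) with $d=0$. The optimal value tends to zero, and $Z_0(\pi)\ge1$ unless $\pi=\pi_K$. Thus $\pi_K\in\mathscr C$.

Finally, use (5.2) with $d=1$. The limiting optimal value is at most $1$, while $Z_1(\pi_K)=K$ and $Z_1(\tau_p)=K-1\ge2$. So $\mathscr C$ has a further member.

The last assertion now follows from Corollary 4.4. $\square$

For $K=3$, the extremal example is

$$\mathbf Q=\operatorname{diag}(1/x,\ 1/y,\ \omega^{-2}),\qquad\mathbf D=\operatorname{diag}(\omega^2,\ x^{-1/2},\ y^{-1/2}),$$

with $x,y,P$ from (5.3). As $\omega\to\infty$, the cost of the permutation $(3,1,2)$ tends to $1.0980\ldots$, and the best cost in $\bar{\mathscr P}$ tends to $1.1547\ldots$.

**Theorem 5.3.** *For each fixed $\varepsilon\ge\varepsilon_*$, we have $N(K,\varepsilon)=\Theta(\log K)$ as $K\to\infty$.*

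**Proof.** Corollary 4.4 gives the upper bound. Suppose that $\rho(\mathscr C)\le R=1+\varepsilon$. By (5.2), for each integer $1\le d\le K/(2R)$ some $\pi\in\mathscr C$ satisfies $Z_d(\pi)\le Rd$.

Suppose that the same $\pi$ serves two such values $d<d'$. The numbers $K+1-i-\pi(i)$ sum to zero. At most $Rd$ of them are negative, and each is at least $-K$. At least $K-Rd'\ge K/2$ of them are $d'$ or larger. Hence $d'\le2Rd$.

Let $d$ run through the powers of a fixed integer greater than $2R$. These values need different permutations, and there are $\Omega(\log K)$ of them. $\square$

## 6. The number of permutations for smaller errors

In this section all implied constants are absolute. When $\varepsilon=0$, we read $\varepsilon^{-1/2}$ as infinity.

**Theorem 6.1.** *There are constants $c_1,c_2>0$ such that, for all $K\ge3$ and $0\le\varepsilon<\varepsilon_*$,*

$$c_1K\exp(c_1\nu)\le N(K,\varepsilon)\le K\exp(c_2\nu),\qquad\nu=\min\{K,\varepsilon^{-1/2}\}.$$

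*In particular, $N(K,\varepsilon)=\Theta(K)$ for each fixed $0<\varepsilon<\varepsilon_*$.*

### 6.1. Proof of the lower bound

Theorem 5.2 gives $N(K,\varepsilon)>K$, which suffices when $\nu<200$. Otherwise put $m=\lfloor\nu/200\rfloor$ and $n=2m$. Then $n\le K$ and $\varepsilon n^2\le10^{-4}$.

Let $\alpha_j=1+j/(8n)$ for $1\le j\le n$. The function $(5/4-\beta)/(1-\beta^2)$ decreases from $5/4$ to $1$ on $[0,1/2]$ and increases back to $5/4$ on $[1/2,4/5]$. It therefore takes the value $\alpha_j$ at two points

$$0<\beta_j^-<\tfrac12<\beta_j^+<\tfrac45.$$

All products $\alpha_i\beta_j^\pm$ are below $0.9$. For $\beta=\beta_j^\pm$, completing the square gives

$$h(\alpha_i\beta)=f(\alpha_i)+\psi(\beta)+(1-\beta^2)(\alpha_i-\alpha_j)^2,\tag{6.1}$$

where $f(\alpha)=5\alpha/2-\alpha^2$ and $\psi(\beta)=-(1-\beta^2)\alpha_j^2$. For $i\ne j$, the last term in (6.1) is at least $1/(180n^2)$.

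For each $m$-element set $W\subset\{1,\dots,n\}$, we form a core. Its first list is $\alpha_1,\dots,\alpha_n$. Its second list consists of $\beta_j^-$ for $j\in W$ and $\beta_j^+$ for $j\notin W$, sorted increasingly. Let $e_j$ be the product of $\alpha_j$ and the selected $\beta_j^\pm$. Set

$$P=\sum_je_j(1-e_j),\qquad C=\sum_je_j\le n.$$

Pairing each $\alpha_j$ with its own $\beta_j^\pm$ has cost $C$. By (6.1), the values of $f$ and $\psi$ over the whole core sum to $\sum_jh(e_j)=C+P$.

Embed this core in (5.1) with offset $p$. If $\rho(\mathscr C)\le1+\varepsilon$, then some $\pi\in\mathscr C$ satisfies

$$F_\infty(\pi)\le C+\varepsilon n.\tag{6.2}$$

We say that such a $\pi$ *serves* $(p,W)$.

A permutation that serves $(p,W)$ has no lost pair. To see this, suppose that it has $n-l$ core pairs and $L\ge1$ lost pairs. Lemma 5.1 gives $L\ge l$. Match the $l$ unused entries of the two core lists arbitrarily. By (6.1), each such match has $f+\psi\le h(0.9)=0.99$. Taking $t=1$ in (3.2), we obtain

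$$F_\infty(\pi)\ge L+(C+P-0.99\,l)-P\ge C+0.01,$$

contrary to (6.2).

So $\pi$ pairs the core with itself. Suppose that it pairs $u$ of the entries $\beta_j^\pm$ with an $\alpha_i$ for which $i\ne j$. Then (3.2) and (6.1) give $F_\infty(\pi)\ge C+u/(180n^2)$. Hence

$$u\le180\,\varepsilon n^3\le0.036\,m.$$

Let $W'$ be the set of indices of the $\alpha_i$ that $\pi$ pairs with the $m$ smallest entries of the second core list. This set depends only on $\pi$ and $p$. Those entries are the $\beta_j^-$ with $j\in W$, so $|W\setminus W'|\le0.036m$. For a given $p$, one permutation therefore serves at most

$$\sum_{l\le0.036m}\binom ml^2\le2^{2mH(0.036)}\le2^{m/2}$$

sets $W$, where $H$ is the binary entropy function. There are $\binom{2m}m\ge2^m$ sets in all. So each offset needs at least $2^{m/2}$ members of $\mathscr C$.

The offsets $p=0,n,2n,\dots$ give $\lfloor K/n\rfloor$ disjoint windows. By Lemma 5.1(c), only $\pi_K$ can serve in two of them. Consequently,

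$$|\mathscr C|\ge\lfloor K/(2m)\rfloor\,(2^{m/2}-1),$$

which implies the lower bound. $\square$

### 6.2. Proof of the upper bound

We use the entropy bound for monotone functions [9, Theorem 2.7.5], which goes back to Birman and Solomjak [1]. For every probability measure on $\mathbb R$ and every $0<\eta\le1$, the nondecreasing functions with values in $[0,1]$ can be covered by $\exp(O(1/\eta))$ balls of radius $\eta$ in $L^2$. The constant is absolute. By first halving the radius, we can take the centers in the same class.

For subsets $U,U'\subset\{1,\dots,n\}$ of equal size, let $\sigma_{U,U'}$ be the permutation that maps $U$ onto $U'$ and is increasing both on $U$ and on its complement.

**Lemma 6.2.** *For $0\le l\le n$ and $M\ge1$, there is a family of at most $\exp(O(M))$ subsets of $\{1,\dots,n\}$, each of size $l$, with the following property. For every nondecreasing $v\in[0,1]^n$ and every $l$-element set $U$, some member $U'$ satisfies*

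$$\sum_i(v_{\sigma(i)}-v_i)^2\le n/M^2,\qquad\sigma=\sigma_{U,U'}.$$

**Proof.** The cases $l=0$ and $l=n$ are trivial. Otherwise, cover the nondecreasing vectors in $[0,1]^l$ and in $[0,1]^{n-l}$ to root mean square accuracy $1/(2M)$. For each choice of two centers, merge them into a nondecreasing vector $v'$, preserving the order within each center. Put into the family the set $U'$ of positions occupied by the first center.

Given $v$ and $U$, choose centers that approximate the restrictions of $v$ to $U$ and to its complement. Then $\|v'\circ\sigma-v\|_2\le\sqrt n/(2M)$. Since $v$ and $v'$ are both sorted, the rearrangement inequality gives the same bound for $\|v'-v\|_2$. The triangle inequality now gives $\|v\circ\sigma-v\|_2\le\sqrt n/M$. $\square$

Fix an integer $m\ge2$. We construct a class of size $K\exp(O(m))$ with relative error $O(m^{-2})$. Together with (3.6), this proves the upper bound in Theorem 6.1.

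Include $\bar{\mathscr P}$ in the class. Take any instance with distinct data and a normalized optimal solution of cost $C$. We alter this solution at a cost of $O(C/m^2)$ and count the permutations that can result. A discarded pair is always charged error $1$.

*Step 1: Grouping the high pairs.* Discard all pairs with $e_i>1-m^{-2}$. There are at most $2C$ of them, so the cost rises by at most $2C/m^2$. If no high pair remains, compression shows that a member of $\bar{\mathscr P}$ suffices. Otherwise divide the remaining high pairs into the groups

$$H_j=\{i:2^{-j-1}\le1-e_i<2^{-j}\},\qquad1\le j<2\log_2m.$$

For each nonempty $H_j$, take the smallest closed interval containing its $a$-values. The remaining pairs whose $a$-values lie in this interval form the $j$th *$a$-block*. Define the $b$-blocks in the same way. Since high pairs are mutually concordant, the intervals on each axis are disjoint.

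In the $j$th $a$-block, let $\bar a$ be the largest $a$-value, and put $x_i=(a_{\pi(i)}/\bar a)^2$ and $q_i=s_i/x_i$. As the $a$-value increases, $x_i$ increases and, by Lemma 3.1(b), $q_i$ does not increase.

The first and last pairs of the block belong to $H_j$. The ratio of their $a$-values is at least the ratio of their errors, which exceeds $1-2^{-j}$. Evaluating $x_i$ and $q_i$ at these two pairs gives, throughout the block,

$$\tfrac14\le(1-2^{-j})^2\le x_i\le1,\qquad2^{-j-2}\le q_i\le2^{2-j}.\tag{6.3}$$

In particular, $e_i\ge s_i\ge2^{-j-4}$. So the block has at most $2^{j+4}C$ pairs. The same statements hold for $b$-blocks.

*Step 2: Recording the positions of the blocks.* The block intervals and the complementary gaps divide each axis into $O(\log m)$ pieces. Classify each remaining pair by its two pieces and by whether it is low or high. This gives $O(\log^2m)$ *cells*.

Let $(a^*,b^*)$ be the largest remaining high pair. A pair with $a$-value above $a^*$ is low. Its $b$-value is below that of every high pair, since its product is at most $1/2$. So all such pairs lie in one cell. The pairs with $b$-value above $b^*$ also lie in one cell. Call these two cells *outer*.

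Every other pair equals $(a^*,b^*)$ or is concordant with it, and so has error at least $m^{-2}$ by Lemma 3.1(a). The other cells therefore contain at most $m^2C$ pairs in total.

Let $g$ be the largest power of $2$ not exceeding $\max\{1,C/m^3\}$. Then $g\le K$, $g-1\le C/m^3$ and $C<2gm^3$. Discard at most $g-1$ pairs from each cell so that its size becomes a multiple of $g$. This costs $O(C/m^2)$. If $k$ pairs survive, then $K-k=O(C)=O(gm^3)$.

Record which groups $H_j$ were nonempty, and the sizes of all cells. For a given $g$, the numbers of possibilities are as follows:

- at most $m^2$ for the set of nonempty groups;
- $O(m^3)$ for $k$, which is a multiple of $g$;
- $O(m^5)$ for each cell that is not outer;
- at most $2K/g$ for one outer cell, after which the other is determined.

Summing over the powers $g$ of $2$, the number of records is at most

$$K\exp(O(\log^3m))\le K\exp(O(m)).$$

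Rank the survivors in each coordinate. The record determines the ranks occupied by each block and the number of high pairs in it.

*Step 3: Rounding inside the blocks.* Number the survivors of the $j$th $a$-block by increasing $a$-value. The sequence $x_i-q_i$ is nondecreasing, and by (6.3) its range has length at most $6\cdot2^{-j}$. Translate it and divide by $6\cdot2^{-j}$ so that it lies in $[0,1]$. Apply Lemma 6.2, with $U$ the positions of the high pairs and

$$M_j=\lceil m2^{-j/4}\rceil.$$

Give pair $i$ the $a$-value of pair $\sigma(i)$. Both $x_i$ and $-q_i$ are nondecreasing, so

$$\sum_i\big(|x_{\sigma(i)}-x_i|+|q_{\sigma(i)}-q_i|\big)^2\le\frac{36\cdot4^{-j}\cdot2^{j+4}C}{M_j^2}=O(2^{-j/2}C/m^2).\tag{6.4}$$

Put $\xi_i=x_{\sigma(i)}/x_i-1$. The sequences $q$ and $x$ are oppositely ordered, so the rearrangement inequality gives $\sum_iq_{\sigma(i)}(x_{\sigma(i)}-x_i)\le0$. Hence

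$$\sum_is_i\xi_i=\sum_iq_i(x_{\sigma(i)}-x_i)\le\sum_i(q_i-q_{\sigma(i)})(x_{\sigma(i)}-x_i).$$

The right side is bounded by (6.4). So is $\sum_i\xi_i^2$, up to a factor $16$, because $x_i\ge1/4$. Set $\xi_i=0$ outside the $a$-blocks and sum over $j$. We obtain

$$\sum_is_i\xi_i\le O(C/m^2),\qquad\sum_i\xi_i^2=O(C/m^2).\tag{6.5}$$

Round the $b$-blocks in the same way. Let $\zeta_i$ be the relative changes in the squared $b$-values. They also satisfy (6.5).

*Step 4: Restoring the power constraint.* The survivors keep their original errors if they receive the powers $s_i(1+\xi_i)(1+\zeta_i)$. Since $s_i\le1/4$, (6.5) and the Cauchy–Schwarz inequality show that these powers sum to at most $P+\Delta$, where $0\le\Delta=O(C/m^2)$.

Divide all powers by $1+\eta$, with $\eta=\Delta/P$. An error $e_i$ becomes

$$\frac{(1+\eta)e_i}{1+\eta e_i}\le e_i+\eta\,e_i(1-e_i).$$

By (3.4), the total increase is at most $\eta P=\Delta$. The solution is now feasible and has cost at most $C+O(C/m^2)$.

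The rounding preserves the relative order of the high pairs in each coordinate, and also that of the low pairs. After compression, the permutation is therefore $\pi[k,A,B]$, where $A$ and $B$ are the new sets of ranks of the high pairs. These sets are determined by the record of Step 2 and by one choice from Lemma 6.2 for each block. Since $\sum_jM_j=O(m)$, at most $K\exp(O(m))$ permutations arise over all instances. $\square$

## 7. Conclusions

The reversal class of [5] always comes within $5.16\%$ of the optimal mean square error. For $K\ge3$, its exact worst-case ratio $(6+2\sqrt3)/9$ is the best possible for a fixed class of $K$ permutations. The worst case comes from two pairs of eigenvalues for which reversing the pairing and switching off the weaker pair are equally costly.

Only $O(\log K)$ of the reversals are needed to attain this ratio, whereas any improvement requires more than $K$ permutations. Every fixed positive accuracy can be reached with $O(K)$ permutations, and the factor multiplying $K$ must grow exponentially in $\varepsilon^{-1/2}$. In particular, for fixed $d>1$, Theorem 6.1 shows that the best fixed class of at most $K^d$ permutations has worst-case relative error $\Theta(1/\log^2K)$ as $K\to\infty$.
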